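# Path-Integrated ADAM: An Adaptive Compositional Solver with Optimally Few Inner Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex compositions $\mathcal J=f\circ g$ of two smooth expectations. To reach $\mathbb E\|\nabla\mathcal J\|^2\le\delta$, the C-ADAM solver of Tutunov et al. (2020) uses $\mathcal O(\delta^{-9/4})$ outer gradients, inner Jacobians and inner values. Variance-reduced solvers use $\mathcal O(\delta^{-3/2})$ of each. We show that $\mathcal O(\delta^{-1})$ inner values suffice, which is the cost of estimating $g$ at a single point. With the oracles of C-ADAM, our ADAM-type solver achieves this with $\mathcal O(\delta^{-2})$ derivative calls. If samples can be re-evaluated, it needs only $\mathcal O(\delta^{-5/3})$ Jacobians and $\mathcal O(\delta^{-3/2})$ outer gradients. More generally, $\mathcal O(V)$ values and $\mathcal O(\delta^{-2}V^{-1/3})$ Jacobians then suffice for every $V\in[\delta^{-1},\delta^{-3/2}]$. We prove lower bounds, valid for all randomised algorithms, that match these value and Jacobian counts up to constants.

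## 1. Introduction

Most large models are trained by stochastic first-order methods, with ADAM (Kingma & Ba, 2015) as a common default. The analysis of these methods relies on unbiased gradient samples. Such samples are unavailable in risk-averse portfolio selection, policy evaluation and meta-learning, where an expectation sits inside a non-linear function.

A solver for these compositional problems spends three resources: gradients of the outer function, Jacobians of the inner map, and values of the inner map. The first two have counterparts in ordinary stochastic optimisation. The third is specific to composition, since it tells the solver where to evaluate the outer gradient. C-ADAM (Tutunov et al., 2020) keeps a separate batch for each resource. Its main theorem gives $\mathcal O(\delta^{-5/4})$ iterations and $\mathcal O(\delta^{-9/4})$ calls of each kind. The best bounds we know of are $\mathcal O(\delta^{-2})$ calls of each kind when every sample is evaluated at one point, and $\mathcal O(\delta^{-3/2})$ when samples can be re-evaluated.

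We propose path-integrated ADAM (PI-ADAM), which runs for $\mathcal O(\delta^{-1})$ iterations and lowers the number of inner values to $\mathcal O(\delta^{-1})$ in both settings. It recovers changes in $g$ by integrating sampled Jacobians. When samples can be re-evaluated, it integrates the Jacobian of *one* sample along a long chord before averaging over samples. Noise then cancels along the chord, which reduces the number of Jacobians from $\delta^{-2}$ to $\delta^{-5/3}$. Unlike the C-ADAM analysis, ours allows any fixed momentum parameters, does not need $f$ to be bounded, and has dimension-free constants.

We also prove that the resulting trade-off between values and Jacobians is optimal, already under the original assumptions of Tutunov et al. The gain lies in the number of inner values and in the Jacobians needed to attain it. The unweighted total does not fall below $\delta^{-3/2}$, and our lower bound shows that it cannot.

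## 2. Related Work

Wang et al. (2017) obtained complexities $\mathcal O(\delta^{-4})$ and $\mathcal O(\delta^{-3.5})$, which Wang et al. (2016) improved to $\mathcal O(\delta^{-9/4})$. Tutunov et al. (2020) reached the latter rate with an adaptive solver. Ghadimi et al. (2020) and Chen et al. (2021) attained $\mathcal O(\delta^{-2})$, the latter also for an ADAM variant. Evaluating each sample at two points gives $\mathcal O(\delta^{-3/2})$ (Hu et al., 2019; Zhang & Xiao, 2021), also with adaptive steps (Jiang et al., 2022; 2024). This rate is usually called optimal by reference to Arjevani et al. (2023), whose single-level lower bound does not address inner values. Tran-Dinh et al. (2020) count values and Jacobians separately for non-smooth convex outer functions. None of these guarantees has fewer than order $\delta^{-3/2}$ inner values.

Closest to our solver are the trackers of Ruszczyński (2021), Balasubramanian et al. (2022) and Chayti & Fakhouri (2026). They correct the inner estimate with a Jacobian term, but still draw a value at every iteration.

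We borrow several tools. Sampling a derivative at a random point of a segment appears in Hassani et al. (2020). Stratified quadrature, and the use of random-sign bumps to prove its optimality, go back to Bakhvalov (1959) and Haber (1966). Our gradient recursion is SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018). Our dyadic anchors follow the tree constructions of Dwork et al. (2010) and Asi et al. (2021). The lower bound adapts the sign-symmetric chain of Carmon et al. (2020). Charging each evaluation of a reusable sample for one weakly biased array appears in Chen et al. (2026).

## 3. Path-Integrated ADAM

### 3.1 Problem Definition, Notation & Assumptions

Consider
$$\min_{x\in\mathbb R^p}\mathcal J(x)=f(g(x)),\qquad f=\mathbb E_\nu[f_\nu],\qquad g=\mathbb E_\omega[g_\omega],$$
where $f_\nu:\mathbb R^q\to\mathbb R$ and $g_\omega:\mathbb R^p\to\mathbb R^q$. Norms are Euclidean for vectors and spectral for matrices. All constants in the assumptions are positive.

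**Assumption 1.**

1. Every $f_\nu$ is $M_f$-Lipschitz and has an $L_f$-Lipschitz gradient.
2. Every $g_\omega$ is $M_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian.
3. $\mathcal J(x_0)-\inf\mathcal J\le\Delta$.

Set $G=M_gM_f$ and $L=M_g^2L_f+L_gM_f$. For a pair $\xi=(\omega,\nu)$ of independent samples, write
$$h_\xi(x,y)=\nabla g_\omega(x)^{\mathsf T}\nabla f_\nu(y),\qquad h=\mathbb E_\xi[h_\xi].$$
Thus $\nabla\mathcal J(x)=h(x,g(x))$. The following facts are standard.

**Lemma 1.** *We have $\|h_\xi\|\le G$ and*
$$\|h_\xi(x,y)-h_\xi(x',y')\|\le L_gM_f\|x-x'\|+M_gL_f\|y-y'\|.$$
*The same bounds hold for $h$, and $\nabla\mathcal J$ is $L$-Lipschitz.*

An *outer call* returns $\nabla f_\nu(y)$, a *Jacobian call* returns $\nabla g_\omega(x)$, and a *value call* returns $g_\omega(x)$. Their numbers are $N_{\rm out}$, $N_{\rm jac}$ and $N_{\rm val}$. The solver knows a sample only by its index. We distinguish two kinds of access:

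- **Fresh access:** each sample is evaluated at one point, as in C-ADAM.
- **Repeated access:** any earlier sample may be evaluated again. Every evaluation counts as a call.

**Assumption 2.** Distinct samples are independent, and $\mathbb E\|g_\omega(x)-g(x)\|^2\le\sigma_3^2$ for all $x$.

Both assumptions follow from those of Tutunov et al., once $\omega$ and $\nu$ are drawn in separate rounds. They additionally require $|f_\nu|\le B_f$, and bounds $\sigma_1^2,\sigma_2^2$ on the variances of $\nabla f_\nu$ and $\nabla g_\omega$.

### 3.2 Algorithmic Development & Theoretical Results

The basic operation estimates $g(x')-g(x)$ without a value call. Draw one sample $\omega$ and independent nodes $\theta_i$, uniform on $[\frac{i-1}n,\frac in]$, and set
$$Q_n(x,x')=\frac1n\sum_{i=1}^n\nabla g_\omega\big(x+\theta_i(x'-x)\big)(x'-x).$$
This costs $n$ Jacobian calls. The rule $Q_1$ needs only fresh access.

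The solver runs $S$ epochs of $\tau$ iterations. Within an epoch, it moves its inner estimate $y_t$ with $Q_1$. At the start of an epoch, it rebuilds $y_t$ either from values or by integrating from an earlier anchor. Below, $\operatorname{avg}_k$ denotes the mean of $k$ independent copies, each with new randomness.

**Algorithm 1 (PI-ADAM).**

**Inputs:** $x_0$; $\alpha,\epsilon>0$; $\gamma_1,\gamma_2\in[0,1)$; integers $S,\tau,K\ge1$ and $H\ge0$.

**Initialisation:** $m_{-1}=v_{-1}=0$, $T=S\tau$, and $K_j=\lceil2^{(H-j)/6}K\rceil$ for $0\le j<H$.

**For** $t=0,\dots,T-1$:

1. *Inner estimate.*
   - (a) If $t=s\tau$ and $2^H$ divides $s$, set $y_t=\operatorname{avg}_K\,g_\omega(x_t)$.
   - (b) If $t=s\tau$ and $s$ is an odd multiple of $2^j$ with $j<H$, put $t'=t-2^j\tau$ and set
   $$n_t=1+\Big\lfloor\big(L_g\|x_t-x_{t'}\|^2/\sigma_3\big)^{2/3}\Big\rfloor,\qquad y_t=y_{t'}+\operatorname{avg}_{K_j}Q_{n_t}(x_{t'},x_t).$$
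   - (c) If $\tau$ does not divide $t$, set $y_t=y_{t-1}+\operatorname{avg}_\tau Q_1(x_{t-1},x_t)$.
2. *Gradient estimate.* Under fresh access, or if $\tau$ divides $t$, set $u_t=\operatorname{avg}_K\,h_\xi(x_t,y_t)$. Otherwise set
$$u_t=u_{t-1}+\operatorname{avg}_\tau\big[h_\xi(x_t,y_t)-h_\xi(x_{t-1},y_{t-1})\big].$$
3. *ADAM update.* Let $\hat u_t$ be the projection of $u_t$ onto the ball of radius $G$. Coordinate-wise, set
$$m_t=\gamma_1m_{t-1}+(1-\gamma_1)\hat u_t,\qquad v_t=\gamma_2v_{t-1}+(1-\gamma_2)\hat u_t^2,$$
$$x_{t+1}=x_t-\frac{\alpha\, m_t}{\sqrt{v_t}+\epsilon}.$$

**Output:** $\tilde x$, drawn uniformly from $x_0,\dots,x_{T-1}$.

To state the guarantee, define
$$\rho=1+\frac G\epsilon,\qquad C_0=\frac{\sqrt{L\Delta}}{1-\gamma_1},\qquad\sigma=G+7M_gL_f\sigma_3.$$

**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold. Fix $\gamma_1,\gamma_2\in[0,1)$, $\epsilon>0$ and $\delta\in(0,1)$, and put*
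$$\alpha=\frac{\epsilon(1-\gamma_1)}{6L},\qquad N=\Big\lceil\frac{16\rho C_0}{\sqrt\delta}\Big\rceil,\qquad K=\Big\lceil\frac{\sigma^2N^2}{C_0^2}\Big\rceil.$$
*In both cases below, Algorithm 1 satisfies $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$ after $T=N^2=\mathcal O(\delta^{-1})$ iterations.*

*(i) Under fresh access, take $S=1$, $\tau=N^2$ and $H=0$. Then*
$$N_{\rm val}=\mathcal O(\delta^{-1}),\qquad N_{\rm jac}+N_{\rm out}=\mathcal O(\delta^{-2}).$$
*All value calls are made at $x_0$, and the variance bound of Assumption 2 is needed only there.*

*(ii) Under repeated access, choose $V\in[\delta^{-1},\delta^{-3/2}]$ and take $S=\tau=N$ and $H=\lceil\log_2(\delta^{-3/2}/V)\rceil$. Then*
$$N_{\rm val}=\mathcal O(V),\qquad\mathbb E[N_{\rm jac}]=\mathcal O(\delta^{-2}V^{-1/3}),\qquad N_{\rm out}=\mathcal O(\delta^{-3/2}).$$

*The hidden constants do not depend on $p$, $q$, $V$ or $\delta$.*

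**Proof Road-Map:** We bound all estimation errors in terms of the squared step lengths, and then bound the steps by descent. The same bound on the steps controls the chord lengths, and hence the cost of quadrature. Full proofs are in Appendix A.

#### 3.2.1 Preliminary Lemmas

**Lemma 2 (Quadrature).** *Let $r=\|x'-x\|$. Then $\mathbb E\,Q_n(x,x')=g(x')-g(x)$ and $\|Q_n(x,x')\|\le M_gr$. Moreover,*
$$\mathbb E\|Q_n-\mathbb EQ_n\|^2\le4\sigma_3^2+\frac{L_g^2r^4}{12n^3}.$$

Constant variance on a long chord therefore costs $\mathcal O(r^{4/3})$ Jacobians. Averaging independent copies of $Q_1$ gives only $\mathcal O(r^2)$.

For a random sequence $(a_t)$, write $\|a\|_T=(\sum_{t<T}\mathbb E\|a_t\|^2)^{1/2}$. Let $d_t=x_{t+1}-x_t$ and $\mathcal D=\|d\|_T$. This is finite because $\|d_t\|\le\alpha G/\epsilon$.

**Lemma 3 (Tracking Errors).** *Algorithm 1 satisfies*
$$\|y-g(x)\|_T\le7\sigma_3\sqrt{T/K}+M_g\mathcal D,\qquad\|u-h(x,y)\|_T\le G\sqrt{T/K}+L\mathcal D.$$

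**Corollary 1.** *With the parameters of Theorem 1, $\|\hat u-\nabla\mathcal J(x)\|_T\le C_0+2L\mathcal D$.*

#### 3.2.2 Steps in Main Proof

Inserting Corollary 1 into the descent inequality gives
$$\mathcal D^2\le2\Delta/L,\qquad\|\nabla\mathcal J(x)\|_T\le16\rho C_0.\tag{1}$$
The second bound is the accuracy claim. By the first, chords spanning $2^j$ epochs need $\mathcal O(2^{j/3}N)$ nodes in total, each evaluated on $K_j$ samples. Our choice of $K_j$ makes both the variances and the costs geometric series in $j$, so no logarithm is lost.

### 3.3 Matching Lower Bounds

Fix positive constants in Assumptions 1 and 2, together with positive $B_f,\sigma_1,\sigma_2$. Let $\mathcal P$ be the class of problems, of any dimension, that satisfy both assumptions and the additional bounds of Tutunov et al. A randomised solver is *$\delta$-accurate* if $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le\delta$ on every problem in $\mathcal P$.

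**Theorem 2.** *There are $c,c',\delta_0>0$, depending only on these constants, with the following property. For every $\delta\le\delta_0$, every $\kappa\ge1$ and every $\delta$-accurate solver, some problem in $\mathcal P$ has*
$$\mathbb E[N_{\rm jac}+\kappa N_{\rm val}]\ge c\big(\kappa^{\vartheta}\delta^{-3/2}+\kappa\delta^{-1}\big).\tag{2}$$
*Here $\vartheta=1/4$ under repeated access and $\vartheta=1/2$ under fresh access. This holds even if $f$ is deterministic and known to the solver.*

*Consequently, suppose $\mathbb E[N_{\rm val}]\le V$ and $\mathbb E[N_{\rm jac}]\le W<\infty$ throughout $\mathcal P$. Then $V\ge c\delta^{-1}$. If also $V\le\frac c2\delta^{-3/2}$, then*
$$W\ge c'\delta^{-2}V^{-1/3}\ \text{ (repeated access)},\qquad W\ge c'\delta^{-3}V^{-1}\ \text{ (fresh access)}.$$

In particular, the optimal number of values is $\Theta(\delta^{-1})$. Attaining it takes $\Theta(\delta^{-5/3})$ Jacobians under repeated access and $\Theta(\delta^{-2})$ under fresh access.

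**Proof Road-Map:** The hard objective is a chain of stages, each with a descent direction stored in the *value* of $g$. This value builds up slowly along a corridor made of weakly biased random bumps. A Jacobian call sees one bump, while a value call sees at most one corridor. A change of measure bounds how much either call reveals.

## 4. Use Case: Oracles with Unequal Prices

Suppose that a derivative call costs $1$ and a value call costs $\kappa\ge1$. The variance-reduced guarantees of Section 2 give total cost $\mathcal O(\kappa\delta^{-3/2})$. The optimal dependence on $\kappa$ in this term is a fourth root.

**Corollary 2.** *Under repeated access and for $\delta\le\delta_0$, the optimal worst-case expected cost on $\mathcal P$ is $\Theta(\kappa^{1/4}\delta^{-3/2}+\kappa\delta^{-1})$, uniformly in $\kappa\ge1$.*

*Proof.* Apply Theorem 1(ii) with $V=\max\{\delta^{-1},\kappa^{-3/4}\delta^{-3/2}\}$. The lower bound is (2). ∎

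The table compares the orders of the three counts.

| Solver | Access | Outer gradients | Jacobians | Inner values |
|---|---|---|---|---|
| C-ADAM | fresh | $\delta^{-9/4}$ | $\delta^{-9/4}$ | $\delta^{-9/4}$ |
| Ghadimi et al. (2020) | fresh | $\delta^{-2}$ | $\delta^{-2}$ | $\delta^{-2}$ |
| **Theorem 1(i)** | fresh | $\delta^{-2}$ | $\delta^{-2}$ | $\delta^{-1}$ |
| Zhang & Xiao (2021); Jiang et al. (2024) | two points per sample | $\delta^{-3/2}$ | $\delta^{-3/2}$ | $\delta^{-3/2}$ |
| **Theorem 1(ii)** | repeated | $\delta^{-3/2}$ | $\delta^{-2}V^{-1/3}$ | $V$ |
| **Theorem 1(ii)**, $V=\delta^{-1}$ | repeated | $\delta^{-3/2}$ | $\delta^{-5/3}$ | $\delta^{-1}$ |

When Jacobians are the dearer resource, as in meta-learning, one should take $V=\delta^{-3/2}$. This recovers the known rate.

## 5. Conclusions and Future Work

An adaptive compositional solver needs no more inner values, up to a constant, than it takes to estimate the inner map once. We determined the Jacobian cost of reaching this limit under both kinds of access, and the whole trade-off under repeated access. We have not treated a fixed limit on the evaluations per sample, smoother inner maps, or deeper nestings. An empirical evaluation also remains to be done.

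## Appendix A. Theoretical Results

### A.1 Proof of Lemma 1

The norm bound is immediate. For the Lipschitz bound, add and subtract $\nabla g_\omega(x')^{\mathsf T}\nabla f_\nu(y)$. Both bounds pass to $h$ by Jensen's inequality. Taking $y=g(x)$ and $y'=g(x')$, with $\|y-y'\|\le M_g\|x-x'\|$, gives the last claim. ∎

### A.2 Proof of Lemma 2

Let $\phi(\theta)=\nabla g_\omega(x+\theta(x'-x))(x'-x)$. It has norm at most $M_gr$ and is $L_gr^2$-Lipschitz. Also,
$$\mathbb E[Q_n\mid\omega]=\int_0^1\phi(\theta)\,d\theta=g_\omega(x')-g_\omega(x).$$
This proves the first two claims, without any use of $\sigma_3$.

By Assumption 2, the conditional mean has variance at most $(2\sigma_3)^2$. Given $\omega$, comparing $\phi(\theta_i)$ with the value at the midpoint of its interval bounds its variance by $L_g^2r^4/(12n^2)$. The nodes are independent, so $Q_n$ has conditional variance at most $L_g^2r^4/(12n^3)$. The law of total variance completes the proof. ∎

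### A.3 Proof of Lemma 3

The sampling error of each batch is centred given all earlier randomness. Mean squared errors therefore add along each recursion.

*Epoch starts.* Rule 1(a) has mean squared error at most $\sigma_3^2/K$. In rule 1(b), $n_t^3\ge L_g^2\|x_t-x_{t'}\|^4/\sigma_3^2$. By Lemma 2, the error at $t$ exceeds that at $t'$ by at most $5\sigma_3^2/K_j$.

The index $s-2^j$ is divisible by $2^{j+1}$. Following anchors backwards thus uses each level $j<H$ at most once, and ends in rule 1(a). Since $\sum_{i\ge1}2^{-i/6}<8.2$,
$$\mathbb E\|y_{s\tau}-g(x_{s\tau})\|^2\le(1+5\cdot8.2)\,\sigma_3^2/K\le49\sigma_3^2/K.$$
If $S=1$, this step uses only the variance at $x_0$.

*Within an epoch.* For $s\tau\le t<(s+1)\tau$, the first two claims of Lemma 2 give
$$\mathbb E\|y_t-g(x_t)\|^2\le\frac{49\sigma_3^2}K+\frac{M_g^2}\tau\sum_{i=s\tau}^{t-1}\mathbb E\|d_i\|^2.$$
Each $d_i$ occurs for at most $\tau$ values of $t$. Summing over $t$ and taking square roots proves the first bound.

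*Gradient estimate.* A newly computed $u_t$ has mean squared error at most $G^2/K$ about $h(x_t,y_t)$. The recursive update is used only after rule 1(c), so there $\|y_t-y_{t-1}\|\le M_g\|d_{t-1}\|$. By Lemma 1, each sampled difference has norm at most $L\|d_{t-1}\|$. The update therefore adds at most $L^2\,\mathbb E\|d_{t-1}\|^2/\tau$ to the error. Summing as before proves the second bound. ∎

### A.4 Proof of Corollary 1

Since $\|\nabla\mathcal J\|\le G$, the projection does not increase the error. Hence
$$\|\hat u_t-\nabla\mathcal J(x_t)\|\le\|u_t-h(x_t,y_t)\|+M_gL_f\|y_t-g(x_t)\|.$$
Lemma 3 and $M_g^2L_f\le L$ give the bound $\sigma\sqrt{T/K}+2L\mathcal D$. The choice of $K$ ensures $\sigma\sqrt{T/K}\le C_0$. ∎

### A.5 Proof of Main Theorem 1

Put $L_\gamma=L/(1-\gamma_1)$ and $\mu=\epsilon/\alpha=6L_\gamma$.

*Momentum error.* Let $e_t=m_t-\nabla\mathcal J(x_t)$. For $t\ge1$,
$$e_t=\gamma_1e_{t-1}+\gamma_1\big(\nabla\mathcal J(x_{t-1})-\nabla\mathcal J(x_t)\big)+(1-\gamma_1)\big(\hat u_t-\nabla\mathcal J(x_t)\big).$$
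For $t=0$, the first two terms are replaced by $-\gamma_1\nabla\mathcal J(x_0)$. Smoothness gives $\|\nabla\mathcal J(x_0)\|^2\le2L\Delta$. By Minkowski's inequality,
$$\|e\|_T\le\gamma_1\|e\|_T+\sqrt{2L\Delta}+L\mathcal D+(1-\gamma_1)\|\hat u-\nabla\mathcal J(x)\|_T.$$
Corollary 1 then yields
$$\|e\|_T\le(1+\sqrt2)C_0+3L_\gamma\mathcal D.\tag{3}$$

*Descent.* The entries of $v_t$ lie in $[0,G^2]$. Therefore $\langle m_t,d_t\rangle\le-\mu\|d_t\|^2$ and $\|m_t\|\le\rho\mu\|d_t\|$. Smoothness and Young's inequality give
$$\mathcal J(x_{t+1})\le\mathcal J(x_t)-\frac{\mu-L}2\|d_t\|^2+\frac{\|e_t\|^2}{2\mu}.$$
Sum over $t$ and take expectations. By (3), $\|e\|_T^2\le12C_0^2+18L_\gamma^2\mathcal D^2$, so
$$\tfrac52L_\gamma\mathcal D^2\le\Delta+C_0^2/L_\gamma+\tfrac32L_\gamma\mathcal D^2.$$
As $L_\gamma\Delta\le C_0^2$, we obtain $L_\gamma^2\mathcal D^2\le2C_0^2$. This is the first bound in (1). Next,
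$$\|\nabla\mathcal J(x)\|_T\le\|e\|_T+\rho\mu\mathcal D\le(1+4\sqrt2+6\sqrt2\rho)C_0\le16\rho C_0.$$
Thus $\mathbb E\|\nabla\mathcal J(\tilde x)\|^2\le256\rho^2C_0^2/N^2\le\delta$.

*Calls in case (i).* We have $N_{\rm val}=K$, $N_{\rm out}=TK$ and $N_{\rm jac}\le TK+T^2$. Both $T$ and $K$ are $\mathcal O(\delta^{-1})$. No sample is evaluated twice.

*Calls in case (ii).* We have $N_{\rm val}=K\lceil N/2^H\rceil=\mathcal O(V)$. The outer calls, and the Jacobian calls outside rule 1(b), each number at most $NK+3N^3=\mathcal O(\delta^{-3/2})$.

Fix $j<H$. Rule 1(b) is applied at level $j$ at most $N/2^j$ times, and the corresponding intervals $[t',t)$ are disjoint. The chord lengths $r_t=\|x_t-x_{t'}\|$ satisfy
$$r_t^2\le2^jN\sum_{t'\le i<t}\|d_i\|^2.$$
Summing over the times $t$ of level $j$, Hölder's and Jensen's inequalities give
$$\mathbb E\sum_tr_t^{4/3}\le(N/2^j)^{1/3}\big(2^jN\mathcal D^2\big)^{2/3}\le2^{j/3}N(2\Delta/L)^{2/3}.$$
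With $C_1=1+\big(2L_g\Delta/(L\sigma_3)\big)^{2/3}$, it follows that $\mathbb E\sum_tn_t\le C_12^{j/3}N$. The expected cost of rule 1(b) is therefore at most
$$\sum_{j<H}2\cdot2^{(H-j)/6}K\cdot C_12^{j/3}N=2C_1KN2^{H/3}\sum_{j<H}2^{-(H-j)/6}\le17C_1KN2^{H/3}.$$
Since $1\le2^H\le2\delta^{-3/2}/V$, we get $\mathbb E[N_{\rm jac}]=\mathcal O(\delta^{-2}V^{-1/3})$. ∎

### A.6 Proof of Theorem 2

Notation introduced here is local to this subsection, and $C$ denotes universal constants.

It suffices to build problems whose regularity, range and variance bounds are universal. Replacing $g_\omega$ by $c_1g_\omega$ and $f$ by $c_2f(\cdot/c_1)$ multiplies $\mathcal J$ by $c_2$. Choosing first $c_1$ and then $c_2$ small places the problems in $\mathcal P$. Put $\eta=100\sqrt\delta/c_2$, and take $\delta_0<1$ so that $\eta\le1$. By Markov's inequality, a $\delta$-accurate solver satisfies, for the unscaled objective,
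$$\mathbb P\big(\|\nabla\mathcal J(\tilde x)\|<\eta/50\big)\ge3/4.\tag{4}$$

**Step 1: the term $\kappa\delta^{-1}$.** Take $f=\sin$ and $g_\omega(x)=x+\varsigma+\omega$, where $\omega\sim\mathcal N(0,1)$ and $\varsigma\in\{0,\eta\}$. Derivative calls carry no information about $\varsigma$.

No $x$ has both $|\cos x|<\eta/50$ and $|\cos(x+\eta)|<\eta/50$, since this would force $\sin\eta\le\eta/25$. By (4), the output identifies $\varsigma$ with error probability at most $1/4$.

Suppose $\mathbb E[N_{\rm val}]\le V$ on both problems. Stopping before the number of value calls exceeds $8V$ raises each error to at most $3/8$. The two stopped transcripts thus have total variation distance at least $1/4$. Their Kullback–Leibler divergence is at most $4V\eta^2$, because re-evaluating a sample reveals nothing new. Pinsker's inequality gives
$$V\ge1/(32\eta^2).\tag{5}$$

**Step 2: the hard family.** Let $n\ge n_0$ be an integer, where $n_0\ge2$ is a universal constant fixed in Step 4. Define an amplitude $A$, a length $\ell$ and a price $\kappa_n$ by
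$$(A,\ell,\kappa_n)=\begin{cases}(n^{-1/2},\ n^{3/4},\ n)&\text{under repeated access},\\(1,\ n,\ n^2)&\text{under fresh access}.\end{cases}$$
In both cases $\ell=n\sqrt A=\kappa_n^{1-\vartheta}$. Set $\beta=\eta/(An)=\eta/\sqrt{\kappa_n}$. Assume $4\eta\ell\le1$, and put $R=\lfloor1/(4\eta\ell)\rfloor$. The integer $D$ below is fixed in Step 5.

Let $\Gamma$ be a smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. Write $\Gamma_{a,b}(t)=\Gamma(\frac{t-a}{b-a})$.

*Blocks.* Split $x\in\mathbb R^{2RD}$ into blocks of $D$ coordinates. Stage $k\in\{1,\dots,R\}$ owns a short block $(k,0)$ of scale $s=1$ and a long block $(k,1)$ of scale $s=\ell$. Every coordinate has a secret angle $\varphi_i$. These angles are independent and uniform on $[0,2\pi)$, and they index the family of problems.

For each block, with sums over its coordinates, define
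$$z_i=\cos\big(\sqrt Dx_i/s-\varphi_i\big),\qquad r=\frac1D\sum_iz_i,$$
$$\pi^\pm=\frac1D\sum_i\Gamma_{0.99,\,0.995}(\pm z_i),\qquad a^\pm=\Gamma_{0.1,\,0.2}(\pi^\pm).$$
We attach the block as a subscript when needed. A point *hits* a block if $\max(\pi^+,\pi^-)\ge0.1$. For a fixed $x$, we have $\mathbb P(\pm z_i>0.99)<0.05$. Hoeffding's inequality gives
$$\mathbb P(x\text{ hits a given block})\le2e^{-D/200}.\tag{6}$$

*Corridor positions.* Put $b_0=1$ and $b_k=\Gamma_{0.4,\,0.8}(\pi^+_{k,1}+\pi^-_{k,1})$. For $1\le k\le R$, define
$$B_k=\sum_{l=k}^Rb_l^2,\qquad\lambda_k=\Gamma_{1/2,\,1}(b_{k-1}^2)\,\big(1-\Gamma_{0,\,1/2}(B_k)\big).$$
If $\lambda_{k'}>0$, then $B_k>1/2$ for every $k<k'$. Hence at most one $\lambda_k$ is non-zero at any point. Where $\lambda_k=0$, all its derivatives vanish too, because $\Gamma$ is flat at $0$ and $1$.

*Samples.* Let $U_k\in\mathbb R^{2D}$ list the pairs $(\cos\varphi_i,\sin\varphi_i)$ of block $(k,0)$, so that $\|U_k\|^2=D$. A sample $\omega$ consists of vectors $\zeta_{k,j}\in\{\pm1\}^{2D}$ for $k\le R$ and $j\le n$. The sequences $(\zeta_{k,j,i})_{j\le n}$ are independent across $(k,i)$, with the following laws.

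- *Repeated access.* The entries are independent, with mean $\beta U_{k,i}$.
- *Fresh access.* With probability $1-n^{-2}$, the signs alternate, starting from a uniform sign. Otherwise they all equal one sign of mean $\eta nU_{k,i}$. This is well defined because $\eta n\le1/4$.

In both cases $\mathbb E\zeta_{k,j}=\beta U_k$.

*Inner map.* Define
$$\Psi(x)=\eta\ell\sum_{k=1}^R\Big[(a^+_{k,0}+a^+_{k,1})(r_{k,1}+1)+(a^-_{k,0}+a^-_{k,1})(r_{k,1}-1)\Big],$$
$$w_\omega(x)=\frac A{\sqrt D}\sum_{k=1}^R\sum_{j=1}^n\Gamma(n\lambda_k-j+1)\,\zeta_{k,j}.$$
With $x_{k,0}$ denoting the short blocks of $x$, let
$$g_\omega(x)=\big(\Psi(x),\ (\lambda_k(x))_k,\ (x_{k,0})_k,\ w_\omega(x)\big).$$

*Outer function.* Let $\psi(t)=t\,(1-\Gamma_{1,2}(t^2))$. For $X\in\mathbb R^D$ and $w\in\mathbb R^{2D}$, put
$$F(X,w)=\frac1D\sum_{i=1}^D\Big[\cos(\sqrt DX_i)\,\psi(\sqrt Dw_{2i-1})+\sin(\sqrt DX_i)\,\psi(\sqrt Dw_{2i})\Big].$$
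The outer function, which contains no secret, is
$$f\big(y_0,\lambda,(X_k)_k,w\big)=\big(1-\Gamma_{2,3}(y_0^2+\|\lambda\|^2)\big)\Big(y_0+\sum_k\lambda_k^2F(X_k,w)\Big).$$

*Objective.* Let $\chi(t)=\frac1n\sum_{j=1}^n\Gamma(nt-j+1)$. Then $\chi(0)=0$, $\chi(1)=1$ and $0\le\chi'\le C$. We have $|\Psi|\le4\eta\ell R\le1$ and $\|\lambda\|\le1$. Also, $\sqrt D\,\mathbb Ew_\omega=\eta\sum_k\chi(\lambda_k)U_k$ has entries in $[-1,1]$. All cut-offs in $f$ are therefore inactive at $g(x)$, and
$$\mathcal J=\Psi+\eta\sum_k\lambda_k^2\,\chi(\lambda_k)\,r_{k,0}.\tag{7}$$

**Step 3: regularity.** In a block of scale $s$, the averages $r$ and $\pi^\pm$ have partial derivatives at most $C/(s\sqrt D)$. Their Hessians are diagonal, with entries at most $C/s^2$. Hence $r,\pi^\pm,a^\pm$ and $b_k$ have gradient norm at most $C/s$ and Hessian norm at most $C/s^2$.

The functions $b_l$ use disjoint coordinates, so $\|\nabla B_k\|\le C\sqrt{B_k}/\ell$ and $\|\nabla^2B_k\|\le C/\ell^2$. Only the region $B_k\le1/2$ matters for $\lambda_k$. Therefore
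$$\|\nabla\lambda_k\|\le C/\ell,\qquad\|\nabla^2\lambda_k\|\le C/\ell^2.$$
The same bounds hold for the vector $(\lambda_k)_k$, since at most one entry is active.

The summands of $\Psi$ also use disjoint coordinates. Thus $\|\nabla\Psi\|\le C\eta\ell\sqrt R\le C$ and $\|\nabla^2\Psi\|\le C\eta\ell\le C$.

At any point, at most one pair $(k,j)$ contributes to the derivatives of $w_\omega$. Its first derivative has norm at most $CAn/\ell\le C$, and its second at most $CAn^2/\ell^2=C$. Every $g_\omega$ is therefore $C$-Lipschitz with a $C$-Lipschitz Jacobian. This also bounds the Jacobian variance.

Under repeated access, independence gives $\mathbb E\|w_\omega-\mathbb Ew_\omega\|^2\le2A^2n=2$. Under fresh access, the weights $\Gamma(n\lambda_k-j+1)$ have the form $1,\dots,1,t,0,\dots,0$ with $t\in[0,1]$. The weighted sum has absolute value at most $1$ for an alternating sequence and at most $n$ for a constant one. Hence $\mathbb E\|w_\omega\|^2\le4$.

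Finally, $F$ is an average of $D$ functions of disjoint triples of coordinates, each scaled by $\sqrt D$. As for $r$, its value, gradient and Hessian are at most $C$. The function $f$ vanishes unless $y_0^2+\|\lambda\|^2\le3$. On that set, the product rule and Cauchy–Schwarz bound $f$ and its first two derivatives by $C$. None of these constants depends on $n$, $R$ or $D$.

**Step 4: every point that does not hit block $(R,1)$ has $\|\nabla\mathcal J\|\ge\eta/50$.**

Call a block *open* if $\pi^++\pi^-<0.8$. In an open block, more than $D/5$ coordinates have $|z_i|<0.995$. Hence
$$\frac1D\sum_i(1-z_i^2)\ge\frac1{625}.\tag{8}$$
Regard $\Psi$ as a function of the variables $z_i$. It is non-decreasing in each of them. Indeed, $a^+$ is non-decreasing and multiplies $r+1\ge0$, while $a^-$ is non-increasing and multiplies $r-1\le0$. The coefficient of $r$ is non-negative. Note also that $|\partial z_i/\partial x_i|=\sqrt{D(1-z_i^2)}/s$. We obtain two sufficient conditions for a large gradient.

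- **(L)** Suppose block $(k,1)$ is open and one of $a^\pm_{k,0},a^\pm_{k,1}$ equals $1$. Then $\partial\Psi/\partial z_i\ge\eta\ell/D$ throughout that block. By (8), the gradient of $\Psi$ in the block has norm at least $\eta/25$. The second term of (7) contributes at most $C\eta/\ell$ there. Choose $n_0$ so that this is at most $\eta/50$.
- **(S)** Suppose block $(k,0)$ is open and $\lambda_k=1$. No $\lambda_l$ depends on a short block, so (7) gives $\partial\mathcal J/\partial z_i\ge\eta/D$ throughout the block. By (8), $\|\nabla\mathcal J\|\ge\eta/25$.

If $x$ does not hit $(R,1)$, then $b_R=0$. Let $k\in\{0,\dots,R-1\}$ be the largest index with $b_k>0$.

If $b_k<1$, then $0.4<\pi^+_{k,1}+\pi^-_{k,1}<0.8$. The block is open and one of $a^\pm_{k,1}$ equals $1$, so (L) applies.

If $b_k=1$, then $\lambda_{k+1}=1$ and block $(k+1,1)$ is open. When one of $a^\pm_{k+1,0}$ equals $1$, (L) applies at stage $k+1$. Otherwise $\pi^\pm_{k+1,0}<0.2$, and (S) applies at that stage.

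**Step 5: every stage is expensive.** Price a Jacobian call at $1$ and a value call at $\kappa_n$. Charge a call at $x$ to stage $k$ if $\lambda_k(x)>0$. Each call is charged to at most one stage. Put
$$b_*=\frac1{400\beta^2},\qquad M=Rb_*,$$
and stop the solver before its total cost exceeds $M$. It then produces at most $M+1$ points, counting inner queries and the output.

Let $E_k$ be the event that some point hits a block of a stage $\ge k$, and that the charge to stage $k$ before the first such point is at most $b_*$. We claim that
$$\mathbb P(E_k)\le\sqrt{4R(M+1)}\;e^{-D/800}.\tag{9}$$

Define a truncated inner map by replacing $a^\pm$ and $b_l$ with zero in all stages $\ge k$. It agrees with $g_\omega$ near any point that hits no block of those stages. It depends on their secrets only through the law of $(\zeta_{k,j})_j$.

Run the solver on the truncated map, computing charges with the truncated $\lambda_k$. Halt before answering a call that would raise the charge to stage $k$ above $b_*$. On $E_k$, the two runs agree up to and including the first hitting point. It therefore suffices to bound the probability that the truncated run produces a hit.

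Condition on the solver's random seed and on the secrets and signs of stages $<k$. For calls charged to stage $k$, disclose the following.

- For a Jacobian call, disclose the sample's vector $\zeta_{k,j}$ with $j=\lceil n\lambda_k\rceil$.
- For a value call, disclose all of the sample's vectors $\zeta_{k,1},\dots,\zeta_{k,n}$. This also covers a joint value and Jacobian call.

These disclosures determine all answers. Let $\mathbb P_0$ be the law obtained by replacing $U_k$ with $0$ in the distribution of the signs. Under $\mathbb P_0$, the points produced are independent of the secrets of stages $\ge k$. By (6), a hit has $\mathbb P_0$-probability at most $4R(M+1)e^{-D/200}$.

Now fix the secrets, and let $\mathcal L$ be the likelihood ratio of the disclosures with respect to $\mathbb P_0$. A single new sign vector contributes a factor whose conditional second moment is
$$\prod_i(1+\beta^2U_{k,i}^2)\le e^{D\beta^2}.$$
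Under repeated access, undisclosed vectors are independent of disclosed ones, and a value call discloses at most $n=\kappa_n$ new vectors. Under fresh access, a value call discloses $2D$ new independent sequences. The ratio is $1$ on the two alternating patterns. It is $1\pm\eta nU_{k,i}$ on the two constant patterns, each of which has $\mathbb P_0$-mass $1/(2n^2)$. The second moment is thus
$$\prod_i(1+\eta^2U_{k,i}^2)\le e^{D\beta^2\kappa_n}.$$

In both cases, $\mathcal L^2\exp(-D\beta^2\cdot\text{charge})$ is a $\mathbb P_0$-supermartingale along the run. The charge never exceeds $b_*$, so $\mathbb E_0\mathcal L^2\le e^{D/400}$. Cauchy–Schwarz, applied jointly over the secrets and the disclosures, proves (9). Choose $D$ so that $\sum_k\mathbb P(E_k)\le1/4$.

**Step 6: conclusion.** Suppose the expected cost is at most $M/4$ for every choice of secrets. Markov's inequality, (4) and Step 4 show that, with probability at least $1/2$, the solver finishes within cost $M$ and its output hits block $(R,1)$. In that case some stage has been charged at most $M/R=b_*$, so some $E_k$ occurs. This contradicts Step 5. As $R\ge1/(8\eta\ell)$, some problem in the family has
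$$\mathbb E[N_{\rm jac}+\kappa_nN_{\rm val}]>\frac M4\ge\frac{\kappa_n}{12800\,\ell\,\eta^3}=\frac{\kappa_n^{\vartheta}}{12800\,\eta^3}.\tag{10}$$

Given $\kappa\ge1$, take the least $n\ge n_0$ with $\kappa_n\ge\kappa$. Then $\kappa_n\le C\kappa$. If $4\eta\ell\le1$, (10) gives a lower bound of order $\kappa^\vartheta\eta^{-3}$ at price $\kappa$. Otherwise $\kappa^{1-\vartheta}\ge1/(C\eta)$, and (5) gives the same order. In either case, (5) also gives a lower bound of order $\kappa\eta^{-2}$. The larger of the two bounds is at least half their sum, which proves (2).

For the consequences, (2) implies $W+\kappa V\ge c(\kappa^\vartheta\delta^{-3/2}+\kappa\delta^{-1})$ for all $\kappa\ge1$. Letting $\kappa\to\infty$ gives $V\ge c\delta^{-1}$. If $V\le\frac c2\delta^{-3/2}$, choose
$$\kappa=\Big(\frac{c\,\delta^{-3/2}}{2V}\Big)^{1/(1-\vartheta)}\ge1.$$
Then $c\kappa^\vartheta\delta^{-3/2}=2\kappa V$, so $W\ge\kappa V$. This equals $(c/2)^{4/3}\delta^{-2}V^{-1/3}$ for $\vartheta=1/4$, and $(c/2)^2\delta^{-3}V^{-1}$ for $\vartheta=1/2$. ∎
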